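# Likelihood-Free Testing of Quantum States: The Optimal Trade-off Between Training and Test Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

In the basic form of supervised learning from quantum data, a learner holds $n$ copies each of two unknown states and must decide which of them produced $m$ test copies. We determine, up to universal constants, all pairs $(m,n)$ for which this is possible. For states of rank at most $r$ in dimension $d$ at trace distance $\varepsilon$, the conditions are $m\gtrsim 1/\varepsilon^2$, $n\gtrsim r/\varepsilon^2$ and $mn\gtrsim r^2/\varepsilon^4$. We then consider $m\le n$ and learners that never measure training and test copies together. If each measurement acts on at most $t\le 2n$ copies, the product $mn$ must grow by a factor $d/\min\{r,\sqrt t\}$. A classifier with a classical description attains this bound for all states when $t=1$ or the precision is high, and for states without large eigenvalues in every regime. Quantum memory therefore gives a polynomial advantage even without a rank promise: with $m=n$ and constant $\varepsilon$, it lowers the cost from $\Omega(d^{6/5})$ to $\Theta(d)$. We also obtain the minimax excess risk of learning the Helstrom measurement, with and without quantum memory.

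## 1 Introduction

Classifying an unknown quantum state from labelled examples has been studied for two decades under the names programmable discrimination and quantum learning [4, 5, 14, 15]. It is the quantum version of *likelihood-free hypothesis testing* [13], in which the two hypotheses are available only through samples. Training copies and test copies are different resources, and the central question is how one can be exchanged for the other.

For mixed states in high dimension, two points of this trade-off follow from known results. Tomography uses $O(rd/\varepsilon^2)$ training copies and then needs only $O(1/\varepsilon^2)$ test copies [22]. Closeness testing uses $O(r/\varepsilon^2)$ copies of each kind [3]. To our knowledge, the optimal trade-off has not been determined. Neither has the cost of requiring the learner to measure its training data before the test data arrive.

We address both questions. For $m\le n$, the conditions are $m\gtrsim1/\varepsilon^2$ together with the following.

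| Measurements | Required order of $mn$ | Result |
|---|---|---|
| Collective, on all copies | $r^2/\varepsilon^4$ | Theorem 3.4 |
| Train first, keep a classical record, then test | $(rd/\varepsilon^4)\max\{1,r/\sqrt n\}$ | Theorem 3.7, $t=2n$ |
| Adaptive, one copy at a time | $r^2d/\varepsilon^4$ | Theorem 3.7, $t=1$ |

The first and third rows are tight with no further assumption, and the first extends to $m>n$. In the second row the lower bound is unconditional. Its matching upper bound needs either a bound on the largest eigenvalue or enough training copies, and the latter holds automatically when $\varepsilon\le(rd)^{-1/4}$.

The upper bounds use a discriminant score that suppresses large eigenvalues. The fewer test copies there are, the more suppression is needed, and the additional training copies are exactly enough to learn it. The collective lower bound follows from strong subadditivity. The other lower bound controls the inner product between the likelihood scores of the training and test outcomes.

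### 1.1 Related Work

Three lines of work are closest to ours.

**Likelihood-free testing.** Gerber and Polyanskiy [13] found the classical trade-off. For distributions on $k$ letters with probabilities $O(1/k)$, it is $m\gtrsim1/\varepsilon^2$, $n\gtrsim\sqrt k/\varepsilon^2$, $mn\gtrsim k/\varepsilon^4$. Unrestricted distributions can require more samples. Gerber, Han and Polyanskiy [12] showed that training a classifier and calibrating it on held-out data is nearly optimal. The upper bound in Theorem 3.7 follows that design.

**Classification of unknown quantum states.** Sharp results are known for pure states [15] and qubits [11, 14]; see [4] for a survey. Sentís et al. [25] showed that quantum memory gives no advantage for pure qubits, and Monràs et al. [19] proved an asymptotic equivalence for many test instances. Anshu, Landau and Liu [2] proved a $\sqrt d$ lower bound for comparing pure states held in separate laboratories. This is the scale of our bound at $r=1$, $m=n$ and constant $\varepsilon$. Das and Magner [10] separate entangled from single-copy rules for learning measurements.

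**Tomography and certification.** These problems are understood for collective measurements [3, 21, 22], and certification is understood for single copies [6]. Measurements on $t$ copies are studied in [7, 16, 20, 23, 26]. We use several ideas from this literature:

- The weighted swap operator is from [3], where the weights come from a known state.
- Lemma 2.2 uses a version of the Gaussian measurement of Nayak and Zhou [20]. Guarantees of the same type appear in [23, 24].
- Lemma 3.2 is a standard invariance argument, developed more generally in [17].
- The prior in Lemma 3.3 is from [21].
- Lemma 3.5 is [20, Proposition 4.2] in different coordinates.
- Bounding interactive tests by a product of two norms of information matrices goes back to [1].

We include proofs of all the lemmas.

### 1.2 Preliminaries

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert–Schmidt and operator norms. The symbols $\lesssim$ and $\asymp$ hide universal constants. Throughout, $d\ge2$, $1\le r\le d$, and
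$$b=\min\{r,\lfloor d/2\rfloor\}\ge r/3,\qquad a=d-b\ge d/2 .$$
On $(\mathbb C^d)^{\otimes k}$, the operator $P_\pi$ permutes the factors, and $\Pi_\nu$ is the isotypic projector of a partition $\nu\vdash k$ with $\ell(\nu)$ rows. We use the following standard facts.

**(F1)** Every operator commuting with all $U^{\otimes k}$ is a linear combination of the $P_\pi$. On the range of $\Pi_\nu$, the operator $\sum_\pi x^{\mathrm{cycles}(\pi)}P_\pi$ is the scalar $\prod_{(i,j)\in\nu}(x+j-i)$. For a unit vector $h$, the number operator $N_h=\sum_i|h\rangle\langle h|_i$ satisfies $N_h\preceq\sum_\nu\nu_1\Pi_\nu$.

**(F2)** Measuring $\{\Pi_\nu\}$ on $\omega^{\otimes k}$ gives the RSK shape of a word with i.i.d. letters drawn from the spectrum of $\omega$ [22]. Thus $\ell(\nu)$ and $\nu_1$ are distributed as the lengths of its longest strictly decreasing and weakly increasing subsequences. In particular, $\ell(\nu)\le\operatorname{rank}\omega$. A union bound gives $\Pr(\ell(\nu)\ge j)\le\binom kj/j!$, so $\mathbb E\ell(\nu)\lesssim\sqrt k$. If $\omega$ is maximally mixed on $b$ dimensions, then $\Pr(\nu_1\ge j)\le\binom kj\binom{b+j-1}jb^{-j}$, so $\mathbb E\nu_1\lesssim\sqrt k$ for $k\le b^2$.

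**(F3)** If $f$ is $K$-Lipschitz on $U(k)$ in $\|\cdot\|_2$ and has Haar mean zero, then $\log\mathbb Ee^{\theta f}\lesssim\theta^2K^2/k$. This follows from the log-Sobolev inequality in [18].

**(F4)** Let $X,X_u$ be jointly Gaussian standard vectors with cross-covariance $uI$. For smooth $\Phi$ with bounded derivatives,
$$\frac{d}{du}\mathbb E\,\Phi(X,X_u)=\mathbb E\sum_j\partial_j\partial_j'\Phi(X,X_u),$$
where $\partial_j$ and $\partial'_j$ act on the first and second arguments.

## 2 Discriminative Testing of Unknown States

### 2.1 Framing the Classification Problem

A protocol receives $\rho^{\otimes n}\otimes\sigma^{\otimes n}\otimes\tau^{\otimes m}$. Here $\rho,\sigma$ are unknown states on $\mathbb C^d$ of rank at most $r$, and $\tau\in\{\rho,\sigma\}$. It *accepts* if it declares $\tau=\rho$. It *solves* the problem if, whenever $\|\rho-\sigma\|_1\ge\varepsilon$, it is correct with probability at least $2/3$ for both choices of $\tau$. On such pairs its advantage
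$$\operatorname{Adv}(\rho,\sigma)=\Pr(\text{accept}\mid\tau=\rho)-\Pr(\text{accept}\mid\tau=\sigma)$$
is at least $1/3$. We consider three models.

- A **collective** protocol applies any measurement to all copies.
- An **inductive** protocol measures the training copies and uses the classical outcome to choose a measurement of the test copies.
- A **$t$-split** protocol works in adaptively chosen rounds and keeps only classical information between them. Each round measures at most $t$ fresh copies, either all training or all test.

The $1$-split protocols are exactly the adaptive single-copy protocols. For $m\le n$, every inductive protocol is $2n$-split.

### 2.2 Detecting Trace Distance via a Weighted Score

Put $\Delta=\rho-\sigma$ and $\omega=(\rho+\sigma)/2$. The natural discriminant is the observable $\Delta$, but large eigenvalues of $\omega$ can make its variance too high. For $\lambda\in[1/r,1]$, call $Q$ a *$\lambda$-preconditioner* if
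$$\omega\preceq Q,\qquad \lambda I\preceq Q\preceq3(\omega+\lambda I).$$
In an eigenbasis $Q=\sum_iq_i|i\rangle\langle i|$, define
$$w_{ij}=\frac2{q_i+q_j}\le\frac1\lambda,\qquad L(M)_{ij}=w_{ij}M_{ij},\qquad\chi=\operatorname{tr}\big(\Delta L(\Delta)\big).$$

**Lemma 2.1.** *If $Q$ is a $\lambda$-preconditioner and $\|\Delta\|_1\ge\varepsilon$, then*
$$\chi\ge\frac{\varepsilon^2}{9r\lambda},\qquad\operatorname{tr}\big(\omega L(\Delta)^2\big)\le\chi,\qquad\operatorname{tr}L(\Delta)^2\le\frac\chi\lambda .$$

Thus $O(r\lambda/\varepsilon^2)$ measurements of $L(\Delta)$ would distinguish $\rho$ from $\sigma$. The next lemma supplies both $Q$ and an unbiased estimate of $\Delta$.

**Lemma 2.2.** *Let $t$ divide $N$, and let $\omega$ be any state on $\mathbb C^d$. Measuring $N$ copies in batches of size $t$ yields a Hermitian matrix $\hat\omega$ and an integer $\Lambda\ge1$ with the following properties.*

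1. *$\Lambda\le(N/t)\operatorname{rank}\omega$ and $\mathbb E\Lambda\lesssim N/\sqrt t$.*
2. *$\mathbb E\hat\omega=\omega$, and for Hermitian $O$,*
$$\operatorname{Var}\operatorname{tr}(O\hat\omega)\le\frac{2\operatorname{tr}(\omega O^2)}N+\frac{\mathbb E\Lambda\,\operatorname{tr}O^2}{N^2}.$$
3. *There is a universal $C_0$ such that, if $N\lambda\ge C_0\max\{d,\sqrt{d\,\mathbb E\Lambda}\}$, then $2\hat\omega+2\lambda I$ is a $\lambda$-preconditioner with probability at least $0.99$.*

## 3 Optimal Trade-offs Between Training and Test Copies

We begin with a two-point bound that applies to every model.

**Lemma 3.1.** *For $0<\eta\le1$ there are states $\rho,\sigma$, each maximally mixed on a $b$-dimensional subspace, with $\|\rho-\sigma\|_1=\eta$, such that every protocol satisfies*
$$\tfrac12\big(\operatorname{Adv}(\rho,\sigma)+\operatorname{Adv}(\sigma,\rho)\big)\le\min\{1,\eta\sqrt n\}\min\{1,\eta\sqrt m\}.$$

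### 3.1 Collective Measurements

For collective protocols, the ambient dimension can be removed.

**Lemma 3.2.** *Let $d'=\min\{d,2r\}$. Every collective protocol in dimension $d'$ has a counterpart in dimension $d$ with the following property. For every isometry $V:\mathbb C^{d'}\to\mathbb C^d$, its acceptance probability on $(V\rho V^\dagger,V\sigma V^\dagger,V\tau V^\dagger)$ equals the Haar average of the original acceptance probability on $(U\rho U^\dagger,U\sigma U^\dagger,U\tau U^\dagger)$.*

For the lower bound, suppose $r\ge2$ and work in a subspace of dimension $r'=2\lfloor r/2\rfloor$. Let $H$ be a Haar-random conjugate of a traceless diagonal matrix with entries $\pm1$. For $0<\eta\le1/2$, set
$$\rho_H=\frac{I+\eta H}{r'},\qquad\sigma_0=\frac I{r'},\qquad\Omega_k=\mathbb E\rho_H^{\otimes k}.$$
Then $\|\rho_H-\sigma_0\|_1=\eta$.

**Lemma 3.3.** *We have $\|\Omega_n-\sigma_0^{\otimes n}\|_1\lesssim\eta^2n/r$. For $m\le n$,*
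$$\|\Omega_{n+m}-\Omega_n\otimes\sigma_0^{\otimes m}\|_1\lesssim\eta^2\sqrt{mn}/r .$$

**Theorem 3.4.** *There are universal constants $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, a collective protocol solves the problem whenever*
$$m\ge\frac C{\varepsilon^2},\qquad n\ge\frac{Cr}{\varepsilon^2},\qquad mn\ge\frac{C^2r^2}{\varepsilon^4}.$$
*Conversely, if a collective protocol solves it, these inequalities hold with $c$ in place of $C$.*

Theorem 3.4 has two consequences.

1. Training and test copies can be exchanged at a fixed product. For $r=d$, constant $\varepsilon$ and $m\asymp\sqrt d$, the optimal training size is $d^{3/2}$, whereas tomography uses $d^2$.
2. Nearly flat spectra are already the hardest. In the classical problem, large probabilities can increase the sample complexity [13].

### 3.2 Split and Inductive Measurements

We now rotate the support of a flat state. Let $P$ project onto the first summand of $\mathbb C^d=\mathbb C^b\oplus\mathbb C^a$. For $X\in\mathbb R^{a\times b}$ and $\eta>0$, define
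$$G(X)=\frac\eta{\sqrt a}\begin{pmatrix}0&-X^T\\X&0\end{pmatrix},\qquad\rho_X=\frac1b\,e^{G(X)}Pe^{-G(X)}.$$

**Lemma 3.5** (Nayak and Zhou [20]). *The Fisher information matrix $\mathcal I(X)$ of any measurement of $\rho_X^{\otimes k}$ satisfies*
$$\|\mathcal I(X)\|\le\frac{4\eta^2k}{ab},\qquad\operatorname{tr}\mathcal I(X)\lesssim\eta^2k\min\{1,\sqrt k/b\}.$$

The following lemma converts these local bounds into a bound on classification. From now on, write
$$s=\min\{r,\sqrt t\}.$$

**Lemma 3.6.** *Let $X$ have i.i.d. $N(0,1)$ entries. Every $t$-split protocol satisfies*
$$\mathbb E\operatorname{Adv}(\rho_X,\rho_{-X})\lesssim\eta^2\sqrt{\frac{mns}{r^2d}}.$$
*Moreover, there is a universal $c_1>0$ such that, for $\eta\le c_1$, we have $\|\rho_X-\rho_{-X}\|_1\ge c_1\eta$ with probability at least $0.9$.*

**Theorem 3.7.** *There are universal constants $c,C,\varepsilon_0>0$ with the following properties. Let $0<\varepsilon\le\varepsilon_0$, $m\le n$ and $1\le t\le2n$.*

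1. *Suppose that*
$$m\ge\frac C{\varepsilon^2},\qquad mn\ge\frac{C^2r^2d}{s\,\varepsilon^4}.\tag{1}$$
*Then a $t$-split protocol solves the problem for all pairs with $\|\rho\|,\|\sigma\|\le3/s$. If also $n\ge Cds$, it solves the problem for all pairs. This protocol is inductive and measures the test copies one at a time.*
2. *If a $t$-split protocol solves the problem, even only for pairs with $\|\rho\|,\|\sigma\|\le3/r$, then (1) holds with $c$ in place of $C$.*

The eigenvalue condition is vacuous when $t=1$ or $r=1$. It is also unnecessary when $\varepsilon\le(rd)^{-1/4}$, because (1) then gives $n\ge\sqrt{mn}\ge Cds$.

Take $r=d$, $m=n$ and $t=2n$. On states with eigenvalues at most $3/d$, the inductive complexity is
$$n\asymp\frac d{\varepsilon^2}+\frac{d^{6/5}}{\varepsilon^{8/5}},$$
whereas $O(d/\varepsilon^2)$ copies suffice collectively.

For $r=d$ and $t=1$, we can also cover $m>n$. There $n\gtrsim d^{3/2}/\varepsilon^2$ is sufficient, by discarding test copies. To see that it is necessary, put an unknown state in a uniformly random training slot, and use $I/d$ for the other slot and for $\tau$. The protocol points to the other slot with probability $1/2$ if the unknown state is $I/d$, and at least $2/3$ if it is $\varepsilon$-far. A constant number of repetitions therefore tests mixedness, which requires $\Omega(d^{3/2}/\varepsilon^2)$ adaptive single-copy measurements [6]. Bounded $d$ is covered by Lemma 3.1.

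### 3.3 Extension to Learning the Helstrom Measurement

With one test copy and equally likely labels, a protocol has risk $(1-\operatorname{Adv})/2$. If the states were known, the Helstrom measurement would attain the Bayes risk $1/2-\|\Delta\|_1/4$. The excess risk is therefore
$$\mathcal E(\rho,\sigma)=\tfrac14\|\Delta\|_1-\tfrac12\operatorname{Adv}(\rho,\sigma).\tag{2}$$

**Theorem 3.8.** *For $m=1$, with suprema over all pairs of rank at most $r$,*
$$\inf_{\rm collective}\ \sup_{\rho,\sigma}\mathcal E\asymp\min\Big\{1,\frac r{\sqrt n}\Big\},\qquad\inf_{\rm inductive}\ \sup_{\rho,\sigma}\mathcal E\asymp\min\Big\{1,\sqrt{\frac{rd}n}\Big\}.$$

A classical description of a nearly optimal classifier thus costs as much as tomography. Keeping the training copies in quantum memory saves a factor of order $d/r$.

## 4 Conclusion

We determined the full trade-off between training and test copies for collective measurements, and the minimax excess risk for a single test copy. For split measurements with $m\le n$, we proved a general lower bound and matched it for single-copy measurements, at high precision, and on states without large eigenvalues.

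Two cases of the split model remain open. One is the upper bound for unrestricted spectra when $s$ is large and $n\ll ds$. The other is $m>n$, apart from the single-copy case with $r=d$. We have not addressed computational efficiency.

## References

1. J. Acharya, C. Canonne, Y. Liu, Z. Sun, H. Tyagi. Interactive inference under information constraints. arXiv:2007.10976.
2. A. Anshu, Z. Landau, Y. Liu. Distributed quantum inner product estimation. STOC 2022.
3. C. Bădescu, R. O'Donnell, J. Wright. Quantum state certification. STOC 2019.
4. L. Banchi, J. Pereira, S. Jose, O. Simeone. Statistical complexity of quantum learning. arXiv:2309.11617.
5. J. Bergou, M. Hillery. Universal programmable quantum state discriminator that is optimal for unambiguously distinguishing between unknown states. Phys. Rev. Lett., 2005.
6. S. Chen, B. Huang, J. Li, A. Liu. Tight bounds for quantum state certification with incoherent measurements. FOCS 2022.
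7. S. Chen, J. Li, A. Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. STOC 2024.
8. G. Chiribella, G. M. D'Ariano, D. Schlingemann. How continuous quantum measurements in finite dimensions are actually discrete. Phys. Rev. Lett., 2007.
9. E. Lieb, M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. J. Math. Phys., 1973.
10. A. P. Das, A. Magner. Advantage of entangled learning rules in quantum measurement class learning. arXiv:2610.07328.
11. M. Fanizza, A. Mari, V. Giovannetti. Optimal universal learning machines for quantum state discrimination. IEEE Trans. Inf. Theory, 2019.
12. P. Gerber, Y. Han, Y. Polyanskiy. Minimax optimal testing by classification. COLT 2023.
13. P. Gerber, Y. Polyanskiy. Likelihood-free hypothesis testing. IEEE Trans. Inf. Theory, 2024.
14. M. Guţă, W. Kotłowski. Quantum learning: optimal classification of qubit states. arXiv:1004.2468.
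15. A. Hayashi, M. Horibe, T. Hashimoto. Quantum pure-state identification. Phys. Rev. A, 2005.
16. U. Keskin, J. Luo, M. Majid, M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.
17. A. Lowe, X. Tan. Random dimension reduction and learning symmetric properties of quantum states. Preprint, 2026.
18. E. Meckes, M. Meckes. Spectral measures of powers of random matrices. Electron. Commun. Probab., 2013.
19. A. Monràs, G. Sentís, P. Wittek. Inductive supervised quantum learning. Phys. Rev. Lett., 2017.
20. A. Nayak, X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.
21. R. O'Donnell, J. Wright. Quantum spectrum testing. STOC 2015.
22. R. O'Donnell, J. Wright. Efficient quantum tomography. STOC 2016.
23. A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Mixed state tomography reduces to pure state tomography. Preprint, 2025.
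24. A. Pelecanos, J. Spilecki, E. Tang, J. Wright. The Keyl–Werner algorithm is not optimal for spectrum estimation. Preprint, 2026.
25. G. Sentís, J. Calsamiglia, R. Muñoz-Tapia, E. Bagan. Quantum learning without quantum memory. Sci. Rep., 2012.
26. C. Wadhwa, S. Chen. Optimal quantum state testing even with limited entanglement. arXiv:2604.07460.

## A Proof of Lemmas

### A.1 Proof of Lemma 2.1

Let $U=\operatorname{sign}(\Delta)$, so that $U^2$ is a projector of rank at most $2r$. By Cauchy–Schwarz,
$$\|\Delta\|_1^2=(\operatorname{tr}U\Delta)^2\le\chi\sum_{ij}\frac{|U_{ij}|^2}{w_{ij}}=\chi\operatorname{tr}(QU^2)\le3\chi(1+2r\lambda)\le9r\lambda\chi.$$
Next,
$$\operatorname{tr}\big(\omega L(\Delta)^2\big)\le\operatorname{tr}\big(QL(\Delta)^2\big)=\sum_{ij}\frac{q_i+q_j}2w_{ij}^2|\Delta_{ij}|^2=\chi.$$
The last claim follows from $w_{ij}^2\le w_{ij}/\lambda$. ∎

### A.2 Proof of Lemma 2.2

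**Step 1: The measurement.** For $\nu\vdash t$, put $\ell=\ell(\nu)$ and $c_\nu=\prod_{(i,j)\in\nu}(\ell+j-i)>0$. Suppose $Z\in\mathbb C^{d\times\ell}$ has independent centered complex Gaussian columns of covariance $\Sigma$. Wick's formula and (F1) give
$$\Pi_\nu\,\mathbb E(ZZ^\dagger)^{\otimes t}=\Pi_\nu\Sigma^{\otimes t}\sum_\pi\ell^{\mathrm{cycles}(\pi)}P_\pi=c_\nu\Pi_\nu\Sigma^{\otimes t}.\tag{3}$$
Let $\gamma_\ell$ be this law for $\Sigma=I$. Since $\Pi_\nu$ commutes with tensor powers, the operators
$$c_\nu^{-1}\Pi_\nu(ZZ^\dagger)^{\otimes t}\,\gamma_\ell(dZ)$$
are positive. By (3) they form a POVM with outcome $(\nu,Z)$. Apply it to each batch and set
$$\Lambda=\sum_j\ell_j,\qquad\hat\omega=\frac1N\Big(\sum_jZ_jZ_j^\dagger-\Lambda I\Big).$$
Claim 1 follows from (F2).

**Step 2: Moments.** For Hermitian $O\prec I$, the measure $\det(I-O)^\ell e^{\operatorname{tr}OZZ^\dagger}\gamma_\ell(dZ)$ is the Gaussian law with $\Sigma=(I-O)^{-1}$. Using (3), summing over $\nu$, and multiplying over batches,
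$$\mathbb E\Big[\big(\det(I-O)e^{\operatorname{tr}O}\big)^\Lambda e^{N\operatorname{tr}O\hat\omega}\Big]=\big(\operatorname{tr}\omega(I-O)^{-1}\big)^N.\tag{4}$$
Replace $O$ by $\theta O$ and compare the coefficients of $\theta$ and $\theta^2$. This gives $\mathbb E\hat\omega=\omega$ and
$$N^2\operatorname{Var}\operatorname{tr}(O\hat\omega)=\mathbb E\Lambda\operatorname{tr}O^2+2N\operatorname{tr}(\omega O^2)-N(\operatorname{tr}\omega O)^2,$$
which proves claim 2.

**Step 3: Relative error.** Let $\Lambda_0=200\,\mathbb E\Lambda$, so that $\Pr(\Lambda>\Lambda_0)\le0.005$. Fix a unit vector $v$ and put $p=v^\dagger\omega v$. For $|\theta|\le1/2$, we have $(1-\theta)e^\theta\ge e^{-\theta^2}$ and $\theta/(1-\theta)\le\theta+2\theta^2$. Hence (4) with $O=\theta vv^\dagger$ yields
$$\mathbb E\Big[\mathbf 1_{\Lambda\le\Lambda_0}\,e^{\theta Nv^\dagger(\hat\omega-\omega)v}\Big]\le e^{\theta^2(\Lambda_0+2Np)}.$$
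Take $|\theta|=\min\{1,N\lambda/\Lambda_0\}/32$. The exponent on the right is then at most $|\theta|N(p+\lambda)/16$. By Markov's inequality,
$$\Pr\Big(|v^\dagger(\hat\omega-\omega)v|>\frac{p+\lambda}4,\ \Lambda\le\Lambda_0\Big)\le2\exp\Big(-\frac1{256}\min\Big\{N\lambda,\frac{(N\lambda)^2}{\Lambda_0}\Big\}\Big).$$
Apply this with $v$ proportional to $(\omega+\lambda I)^{-1/2}u$, where $u$ ranges over a $1/4$-net of the unit sphere with at most $9^{2d}$ points. The norm of a Hermitian matrix is at most twice its largest absolute quadratic form on the net. For large $C_0$, with probability at least $0.99$,
$$-\tfrac12(\omega+\lambda I)\preceq\hat\omega-\omega\preceq\tfrac12(\omega+\lambda I).$$
Equivalently, $\omega+\lambda I\preceq2\hat\omega+2\lambda I\preceq3(\omega+\lambda I)$. ∎

### A.3 Proof of Lemma 3.1

Choose pure qubit states $\psi_\pm$ with $\|\psi_+-\psi_-\|_1=\eta$. On $\mathbb C^2\otimes\mathbb C^b\subseteq\mathbb C^d$, set $\rho=\psi_+\otimes I/b$ and $\sigma=\psi_-\otimes I/b$. Put
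$$A=\rho^{\otimes n}\otimes\sigma^{\otimes n}-\sigma^{\otimes n}\otimes\rho^{\otimes n},\qquad B=\rho^{\otimes m}-\sigma^{\otimes m}.$$
If $E$ is the accepting operator, the average advantage is $\frac12\operatorname{tr}E(A\otimes B)$. Since $A\otimes B$ is traceless, this is at most $\frac14\|A\|_1\|B\|_1$. The quantities $\frac12\|A\|_1$ and $\frac12\|B\|_1$ equal $\sqrt{1-(1-\eta^2/4)^k}$ with $k=2n$ and $k=m$, respectively. This expression is at most $\min\{1,\eta\sqrt k/2\}$. ∎

### A.4 Proof of Lemma 3.2

Let $k=2n+m$, and let $\bar E$ be the Haar average of the accepting operator under conjugation by $U^{\otimes k}$. By (F1), $\bar E=\sum_\pi f(\pi)P_\pi$ for some $f\in\mathbb C[S_k]$.

This group algebra is a direct sum of matrix algebras indexed by partitions. Its representation on $(\mathbb C^{d'})^{\otimes k}$ is faithful on the blocks with at most $d'$ rows and vanishes on the others. Choose $f$ to be zero on the other blocks. Then $0\preceq f\preceq1$ in $\mathbb C[S_k]$.

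Consequently $E'=\sum_\pi f(\pi)P_\pi$, now acting on $(\mathbb C^d)^{\otimes k}$, satisfies $0\preceq E'\preceq I$. Since $V^{\otimes k}$ intertwines the two permutation actions, $(V^\dagger)^{\otimes k}E'V^{\otimes k}=\bar E$. ∎

### A.5 Proof of Lemma 3.3

Let $S$ denote von Neumann entropy, and put
$$D_k=D(\Omega_k\|\sigma_0^{\otimes k})=k\log r'-S(\Omega_k)\ge0.$$
Since $S(\Omega)\ge-\log\operatorname{tr}\Omega^2$, an independent copy $H'$ of $H$ gives
$$D_k\le\log\mathbb E\Big(1+\frac{\eta^2\operatorname{tr}HH'}{r'}\Big)^k\le\log\mathbb E\exp\Big(\frac{k\eta^2\operatorname{tr}HH'}{r'}\Big).$$
Given $H'$, the variable $\operatorname{tr}HH'$ has mean zero and is $2\sqrt{r'}$-Lipschitz in the Haar unitary defining $H$. By (F3), $D_k\lesssim k^2\eta^4/r^2$ for every $k$. The quantum Pinsker inequality $\|\alpha-\beta\|_1^2\le2D(\alpha\|\beta)$ proves the first claim.

Every $j$-party marginal of $\Omega_k$ equals $\Omega_j$. Strong subadditivity [9] therefore gives $S(\Omega_{k+1})+S(\Omega_{k-1})\le2S(\Omega_k)$, so $D_k$ is convex in $k$. For $m\le n$,
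$$D(\Omega_{n+m}\|\Omega_n\otimes\sigma_0^{\otimes m})=D_{n+m}-D_n\le\frac mn(D_{2n}-D_n)\lesssim\frac{mn\eta^4}{r^2}.$$
Another application of Pinsker's inequality proves the second claim. ∎

### A.6 Proof of Lemma 3.5

We follow the argument of [20].

**Step 1: Reduction to $P/b$.** For a direction $M\in\mathbb R^{a\times b}$, the matrix
$$e^{-G(X)}\partial_Me^{G(X)}=\int_0^1e^{-uG(X)}G(M)e^{uG(X)}\,du$$
is real and antisymmetric, with Hilbert–Schmidt norm at most $\|G(M)\|_2$. Its lower-left block $Y$ is linear in $M$ and satisfies $\|Y\|_2\le\eta\|M\|_2/\sqrt a$. Moreover,
$$e^{-G(X)}(\partial_M\rho_X)e^{G(X)}=\frac1b\begin{pmatrix}0&Y^T\\Y&0\end{pmatrix}.$$
After rotating the measurement, it suffices to prove that the Fisher form $\mathcal I_0$ at $P/b$, in the directions $Y$, satisfies
$$\|\mathcal I_0\|\le4k/b,\qquad\operatorname{tr}\mathcal I_0\lesssim ak\min\{1,\sqrt k/b\}.$$

**Step 2: Operator norm.** Refining a POVM can only increase Fisher information, so take its elements to be $vv^\dagger$. Put $v_0=P^{\otimes k}v$. Regard $Y$ as an operator from $\mathbb C^b$ to $\mathbb C^a$, and let $B_Y=(\sum_iY_i)P^{\otimes k}$, where $Y_i$ acts on factor $i$.

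Outcome $v$ has probability $b^{-k}|v_0|^2$ and derivative $2b^{-k}\operatorname{Re}\langle v,B_Yv_0\rangle$. Its contribution to $\mathcal I_0(Y,Y)$ is therefore at most $4b^{-k}v^\dagger B_YB_Y^\dagger v$. Summing over $v$,
$$\mathcal I_0(Y,Y)\le4b^{-k}\|B_Y\|_2^2=4k\|Y\|_2^2/b.$$
This also gives $\operatorname{tr}\mathcal I_0\le4ak$, which suffices for $k\ge b^2$.

**Step 3: Trace for $k<b^2$.** Fix a standard basis vector $f$ of $\mathbb C^a$. For each outcome, the sum of squared derivatives in the directions $fe_1^T,\dots,fe_b^T$ equals the squared derivative in a single direction $Y=fh^T$. The unit vector $h$ may depend on the outcome.

Use an orthonormal basis of $\mathbb C^b$ containing $h$. The map $B_Y$ sends a word with $j$ letters $h$ to a sum of $j$ distinct words, each with one $f$ and $j-1$ letters $h$. Different words have orthogonal images. Hence $B_YB_Y^\dagger\preceq I+N_h$ on the sector with one factor $f$ and all other factors in $\mathbb C^b$, and $B_YB_Y^\dagger$ vanishes outside that sector.

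This sector consists of $k$ copies of $(\mathbb C^b)^{\otimes(k-1)}$. By (F1) and (F2), $B_YB_Y^\dagger\preceq T_f$ for an operator $T_f$ independent of $h$, with
$$\operatorname{tr}T_f=kb^{k-1}(1+\mathbb E\nu_1)\lesssim k^{3/2}b^{k-1}.$$
Summing over outcomes and over $f$ gives $\operatorname{tr}\mathcal I_0\le4b^{-k}\sum_f\operatorname{tr}T_f\lesssim ak^{3/2}/b$. ∎

### A.7 Proof of Lemma 3.6

Every POVM in finite dimension is a mixture of finite-outcome POVMs [8]. Since the average advantage is linear in the protocol, we may assume that the protocol is deterministic and has finitely many outcomes.

**Step 1: Interpolation.** Run it with training states $(\rho_X,\rho_{-X})$ and test state $\rho_{X'}$, for arbitrary $X,X'$. Let $\Phi(X,X')$ be its acceptance probability. This function is smooth with bounded derivatives.

No round mixes the two kinds of copies. A transcript $y$ therefore has probability $\alpha_y(X)\beta_y(X')$, where the two factors are the products of the conditional probabilities in its training and test rounds. Define the scores $S=\nabla\log\alpha_y(X)$ and $S'=\nabla\log\beta_y(X')$. A smooth nonnegative function has zero gradient wherever it vanishes, so
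$$\sum_j\partial_j\partial_j'\Phi(X,X')=\mathbb E_y\big[\mathbf 1_{\rm accept}\langle S,S'\rangle\big].$$
Integrating (F4) over $u\in[-1,1]$ gives
$$\mathbb E\operatorname{Adv}(\rho_X,\rho_{-X})=\mathbb E[\Phi(X,X)-\Phi(X,-X)]\le2\sup_{X,X'}\sqrt{\mathbb E_y\langle S,S'\rangle^2}.\tag{5}$$

**Step 2: The inner product of the scores.** Fix $X,X'$. Let $S_j,S_j'$ be the scores after round $j$, with increments $\xi_j,\xi_j'$. Both sequences are martingales. Let $k_j,k_j'$ be the numbers of training and test copies used in round $j$; these are determined by earlier outcomes.

A training round may use both $\rho_X$ and $\rho_{-X}$. Its score is then a sum of two scores, each obtained by treating the other group as a fixed ancilla. Thus Lemma 3.5 applies to every round, up to a constant factor. Summing its trace bound,
$$\mathbb E|S|^2\lesssim\eta^2ns/r,\qquad\mathbb E|S'|^2\lesssim\eta^2ms/r.\tag{6}$$
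At most one of $\xi_j,\xi_j'$ is nonzero. Hence $\langle S_j,S_j'\rangle$ is a martingale with increments $\langle\xi_j,S'_{j-1}\rangle+\langle S_{j-1},\xi_j'\rangle$. The operator-norm bound gives
$$\mathbb E\langle S,S'\rangle^2\lesssim\frac{\eta^2}{rd}\sum_j\mathbb E\big[k_j|S'_{j-1}|^2+k_j'|S_{j-1}|^2\big].$$
By conditional Jensen's inequality, we may replace $S_{j-1},S'_{j-1}$ on the right by the final scores. Now use $\sum_jk_j\le2n$, $\sum_jk_j'\le m$ and (6):
$$\mathbb E\langle S,S'\rangle^2\lesssim\frac{\eta^4mns}{r^2d}.$$
Together with (5), this proves the advantage bound.

**Step 3: Separation.** Let $x_1,\dots,x_b$ be the singular values of $X$. Its singular value decomposition splits $e^{G(X)}$ into plane rotations, giving
$$\|\rho_X-\rho_{-X}\|_1=\frac2b\sum_i\big|\sin(2\eta x_i/\sqrt a)\big|.$$
We have $\mathbb E\|X\|\le2\sqrt a$, and $\|X\|_2^2$ is chi-squared with $ab$ degrees of freedom. For a universal $K\ge1$, the event
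$$\|X\|\le K\sqrt a,\qquad\|X\|_2^2\ge ab/K$$
therefore has probability at least $0.9$. On it, $\sum_ix_i\ge b\sqrt a/K^2$. If $\eta\le1/(2K)$, the inequality $\sin z\ge z/2$ on $[0,1]$ shows that the distance is at least $2\eta/K^2$. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 3.4

**Step 1: Preconditioning.** The supports of $\rho$ and $\sigma$ span at most $2r$ dimensions. By Lemma 3.2, we may assume $d\le2r$. Set
$$\lambda=\min\Big\{1,\frac{m\varepsilon^2}{Cr}\Big\},\qquad N=\lfloor n/3\rfloor,\qquad M=\min\{m,N\}.$$
The hypotheses imply
$$\lambda\ge1/r,\qquad N\gtrsim\frac{Cr}{\lambda\varepsilon^2},\qquad M\gtrsim\frac{Cr\lambda}{\varepsilon^2}.\tag{7}$$
A copy of $\omega$ is obtained by choosing a copy of $\rho$ or $\sigma$ with a fair coin. Apply Lemma 2.2 to one batch of $N$ such copies. Here $\Lambda\le d$, so for large $C$ we obtain a $\lambda$-preconditioner with probability at least $0.99$. Condition on such a $Q$.

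**Step 2: The statistic.** Define the weighted swap
$$F=\sum_{ij}w_{ij}|i\rangle\langle j|\otimes|j\rangle\langle i|.$$
It is Hermitian and symmetric under exchange of the registers. It satisfies $\|F\|\le1/\lambda$ and $\operatorname{tr}_2[F(I\otimes B)]=L(B)$.

From fresh copies, form $N$ blocks in state $\rho\otimes\sigma$ and $M$ blocks in state $\tau\otimes\rho\otimes\sigma$. On one block of each type, set
$$h=\sum_{u=1}^2\sum_{v=1}^3\alpha_u\beta_vF_{uv},\qquad\alpha=(1,-1),\quad\beta=(1,-\tfrac12,-\tfrac12),$$
where $F_{uv}$ acts on register $u$ of the first block and register $v$ of the second. Measure the observable $T$, the average of $h$ over all $NM$ pairs of blocks, and accept if the result is positive. Its mean is
$$\operatorname{tr}\big(L(\Delta)(\tau-\omega)\big)=\pm\chi/2,$$
with the positive sign when $\tau=\rho$.

**Step 3: Variance.** Averaging $h$ over the second block or over the first block gives, respectively,
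$$h_1=\pm\tfrac12\sum_u\alpha_uL(\Delta)_u,\qquad h_2=\sum_v\beta_vL(\Delta)_v.$$
Lemma 2.1 and $\tau\preceq2\omega$ imply $\operatorname{Var}h_1\le\chi/2$ and $\operatorname{Var}h_2\le5\chi/2$. Also, $\|h\|\le4/\lambda$.

Expand $\operatorname{Var}T$ into covariances. Terms on disjoint blocks have covariance zero. For terms sharing exactly one block, tracing out the unshared blocks gives $\operatorname{Var}h_1$ or $\operatorname{Var}h_2$. Therefore
$$\operatorname{Var}T\le\frac\chi{2N}+\frac{5\chi}{2M}+\frac{16}{\lambda^2NM}.$$
By Chebyshev's inequality, Lemma 2.1 and (7), the conditional error probability is
$$\lesssim\frac{r\lambda}{M\varepsilon^2}+\frac{r^2}{NM\varepsilon^4}\lesssim\frac1C.$$
For large $C$, the total error is below $1/3$.

**Step 4: Necessity.** Lemma 3.1 with $\eta=\varepsilon$ gives $m,n\gtrsim1/\varepsilon^2$, which settles $r=1$. For $r\ge2$, use Lemma 3.3 with $\eta=\varepsilon$.

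A correct protocol accepts $(\rho,\sigma,\tau)=(\sigma_0,\rho_H,\sigma_0)$ with probability at least $2/3$, and accepts $(\rho_H,\sigma_0,\sigma_0)$ with probability at most $1/3$. Averaged over $H$, both inputs are within $O(\varepsilon^2n/r)$ of $\sigma_0^{\otimes(2n+m)}$. Hence $n\gtrsim r/\varepsilon^2$.

If $m>n$, the product bound follows. If $m\le n$, then
$$\tfrac13\le\mathbb E\operatorname{Adv}(\rho_H,\sigma_0)\le\|\Omega_{n+m}-\Omega_n\otimes\sigma_0^{\otimes m}\|_1\lesssim\varepsilon^2\sqrt{mn}/r,$$
which gives it as well. ∎

### B.2 Proof of Theorem 3.7

**Step 1: Preconditioning.** Divide the training copies into three groups, each with $\lfloor n/3\rfloor$ copies of each state. In applications of Lemma 2.2, use batch size $t'=\min\{t,\lfloor n/3\rfloor\}$ and as many full batches as fit in a group. Then $t'\asymp t$, $N\asymp n$ and $\mathbb E\Lambda\lesssim N/s$. Set
$$\lambda=\min\Big\{\frac1s,\frac{m\varepsilon^2}{Cr}\Big\}\in\Big[\frac1r,\frac1s\Big].$$
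Because $s\lambda\le1$, the first group yields a $\lambda$-preconditioner with probability at least $0.99$ whenever
$$n\ge\frac{Cd}{s\lambda^2}.\tag{8}$$
There are three cases.

- If $\lambda<1/s$, then (1) gives $n\ge Crd/(s\lambda\varepsilon^2)$. This implies (8), since $r\lambda\ge1$.
- If $\lambda=1/s$ and $n\ge Cds$, then (8) holds directly.
- Otherwise $\lambda=1/s$, and we need only handle pairs with $\|\omega\|\le3\lambda$. For these, $Q=3\lambda I$ is a preconditioner.

Condition on a valid $Q$.

**Step 2: Training the discriminant.** Use the second group to form independent estimates $\hat\rho,\hat\sigma$. Put $\hat\Delta=\hat\rho-\hat\sigma$, $R=\hat\Delta-\Delta$ and $A=L(\hat\Delta)$. By Lemma 2.2, $\mathbb ER=0$ and, for Hermitian $O$,
$$\mathbb E(\operatorname{tr}OR)^2\lesssim\frac1n\Big(\operatorname{tr}\omega O^2+\frac{\operatorname{tr}O^2}s\Big).\tag{9}$$
The gap $g=\operatorname{tr}(A\Delta)=\operatorname{tr}(\hat\Delta L(\Delta))$ has mean $\chi$. By (9) and Lemma 2.1,
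$$\operatorname{Var}g\lesssim\frac\chi{ns\lambda}.\tag{10}$$

**Step 3: The second moment of $A$.** For a unit vector $u$ and an eigenvector $|j\rangle$ of $Q$,
$$\langle j|L(R)|u\rangle=\langle j|R|x\rangle,\qquad x=2(Q+q_jI)^{-1}u.$$
Write $|x\rangle\langle j|=O_1+iO_2$ with $O_1,O_2$ Hermitian. Then $O_1^2+O_2^2=\frac12(xx^\dagger+|x|^2|j\rangle\langle j|)$, so (9) gives
$$\mathbb E|\langle j|R|x\rangle|^2\lesssim\frac1n\Big(x^\dagger\omega x+|x|^2\omega_{jj}+\frac{|x|^2}s\Big).$$
The three terms are controlled by
$$x^\dagger\omega x\le x^\dagger Qx\le\frac1{q_j}\le\frac1\lambda,\qquad|x|^2\omega_{jj}\le\frac{4q_j}{(\lambda+q_j)^2}\le\frac1\lambda,\qquad|x|^2\le\frac1{\lambda^2}.$$
Sum over $j$, and average $u$ over the eigenvectors of $\omega$ weighted by their eigenvalues. Since $\mathbb ER=0$ and $s\lambda\le1$,
$$\mathbb E\operatorname{tr}(\omega A^2)=\operatorname{tr}\big(\omega L(\Delta)^2\big)+\mathbb E\operatorname{tr}\big(\omega L(R)^2\big)\lesssim\chi+\frac d{ns\lambda^2}.\tag{11}$$

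**Step 4: Calibration and testing.** Let $M=\lfloor m/3\rfloor$. Measure $A$ on $M$ copies each of $\rho$ and $\sigma$ from the third group, and let $\theta$ be the average of all $2M$ outcomes. Training ends with the classical record $(A,\theta)$.

Measure $A$ on $M$ test copies, and let $T$ be their average minus $\theta$. Accept if $T>0$. Given $A$, the mean of $T$ is $\pm g/2$ and its variance is at most $3\operatorname{tr}(\omega A^2)/M$. Thus $\mathbb ET=\pm\chi/2$. By (10), (11), Chebyshev's inequality and Lemma 2.1, the error probability given $Q$ is
$$\lesssim\frac1{ns\lambda\chi}+\frac1{m\chi}+\frac d{mns\lambda^2\chi^2}\lesssim\frac r{ns\varepsilon^2}+\frac{r\lambda}{m\varepsilon^2}+\frac{r^2d}{mns\varepsilon^4}.$$
Each term is at most $1/C$. For the first, use $n\ge\sqrt{mn}\ge Cr/\varepsilon^2$, which follows from (1) and $s\le d$. This proves part 1.

**Step 5: Necessity.** All states in Lemmas 3.1 and 3.6 have rank $b\le r$ and operator norm $1/b\le3/r$. Lemma 3.1 gives $m\gtrsim1/\varepsilon^2$. In Lemma 3.6, take $\eta=\varepsilon/c_1$, which is allowed when $\varepsilon_0\le c_1^2$. The pair then satisfies the distance promise with probability at least $0.9$. A correct protocol therefore has
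$$0.2=\frac{0.9}3-0.1\le\mathbb E\operatorname{Adv}(\rho_X,\rho_{-X})\lesssim\varepsilon^2\sqrt{\frac{mns}{r^2d}},$$
which proves part 2. ∎

### B.3 Proof of Theorem 3.8

**Step 1: Upper bounds.** For the inductive bound, assume $n\ge rd$, since otherwise it is trivial. Apply Lemma 2.2 to $\rho$ with one batch, so that $\Lambda\le r$. Sum the variance bound over an orthonormal Hermitian basis $\{O_j\}$, for which $\sum_jO_j^2=dI$. This gives
$$\mathbb E\|\hat\rho-\rho\|_2^2\le\frac{2d}n+\frac{rd^2}{n^2}\le\frac{3d}n.$$
Let $\tilde\rho$ be a state of rank at most $r$ nearest to $\hat\rho$ in $\|\cdot\|_2$. Then $\|\tilde\rho-\rho\|_1\le2\sqrt{2r}\|\hat\rho-\rho\|_2$. Define $\tilde\sigma$ in the same way, and put $\tilde\Delta=\tilde\rho-\tilde\sigma$.

Let $E$ and $\tilde E$ project onto the positive eigenspaces of $\Delta$ and $\tilde\Delta$. Classify with $\tilde E$. Since $\operatorname{tr}\tilde\Delta(E-\tilde E)\le0$,
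$$2\mathcal E=\mathbb E\operatorname{tr}\Delta(E-\tilde E)\le\mathbb E\|\Delta-\tilde\Delta\|_1\lesssim\sqrt{rd/n}.$$
For the collective bound, use this protocol in dimension $\min\{d,2r\}$ and apply Lemma 3.2.

**Step 2: Lower bounds.** For collective protocols, use Lemma 3.3 if $r\ge2$ and Lemma 3.1 if $r=1$. Each gives a prior with $\|\Delta\|_1=\eta$ and average advantage $O(\eta^2\sqrt n/r)$. By (2), the average excess risk is at least
$$\eta/4-O(\eta^2\sqrt n/r).$$
Choose $\eta$ to be a sufficiently small multiple of $\min\{1,r/\sqrt n\}$.

For inductive protocols, apply Lemma 3.6 with $m=1$, $t=2n$ and $s\le r$. The average excess risk is at least
$$0.9c_1\eta/4-O\big(\eta^2\sqrt{n/(rd)}\big).$$
Choose $\eta$ to be a sufficiently small multiple of $\min\{1,\sqrt{rd/n}\}$. ∎
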